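# Exact Compression of the Distributed Gaussian Mechanism with Limited Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

General exact compressors of privacy mechanisms assume unlimited shared randomness. We determine how much is needed in their main application, the Gaussian mechanism for the mean of $n$ vectors in a $d$-dimensional ball. For every $n$, as $d\to\infty$, we find the optimal trade-off between communication, shared randomness and local privacy in closed form. The parties communicate over a public board, and communication is averaged over independent uniform inputs. Exactness and privacy hold for all inputs, where privacy means metric Gaussian differential privacy up to a vanishing additive error. We also prove finite-dimensional bounds for worst-case inputs. When the additive error is polynomially small, a constant-factor privacy loss forces $\Omega(d)$ bits of seed and messages, up to logarithmic terms per client. However, this cost is paid once for all clients. At signal-to-noise ratio $S$, with many clients and no shared randomness, the optimal rate tends to $\frac12\ln(1+S)+\frac{S}{2(1+S)}$ nats per client and coordinate, with vanishing privacy loss. This is at most twice the optimal rate with unlimited shared randomness.

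## 1 Introduction

The output of a privacy mechanism is usually much longer than the information it carries. Liu, Chen, Özgür and Li [1] showed how to remove this redundancy without changing the output distribution. Their Poisson private representation (PPR) sends an index into a shared infinite list of samples. In distributed mean estimation (DME), the server's estimate then has exactly Gaussian error, so its accuracy and central privacy are those of the uncompressed mechanism.

An implementation replaces the infinite list by a pseudorandom one. The output then takes countably many values, so it is no longer Gaussian. One could try to restore exactness by letting the server add part of the noise. But the clients must then add less, which weakens their privacy. Thus three resources compete: communication, shared randomness and privacy against the server. We ask which combinations allow exact simulation.

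### Our contribution

We answer this question for the Gaussian mechanism, allowing arbitrary interaction over a public board. Let $S$ be the signal-to-noise ratio per coordinate of one client's uncompressed report. For $s\in(0,1)$, put

$$
a=\frac{Ss}{S+s},\qquad I_s=\frac12\ln\Big(1+\frac Ss\Big),\qquad J_s=\frac12\ln\frac1{1-s}+\frac{(n-1)a}{2}+\sqrt{na(1-s)}. \tag{1}
$$

**The rate region.** Let $R$ be the communication per client and coordinate, averaged over independent uniform inputs. Let $R_0$ be the total shared randomness per coordinate. Allow the squared Gaussian privacy parameter to grow by a factor $L$, with a vanishing additive error. As $d\to\infty$, exact simulation is possible if and only if, for some $s\in[1/L,1)$,

$$
R\ge I_s,\qquad nR+R_0\ge nI_s+J_s .
$$

**Short seeds do not suffice.** For one client, constant $L$ and polynomially small privacy error, seed and message together need $\Omega(d)$ bits. This holds even when PPR sends $O(1)$ bits, and even though the server has unlimited private randomness.

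**Many clients can do without a seed.** The $\Omega(d)$ term does not grow with $n$. For every $L>1$, the optimal rate at $R_0=0$ tends to $\frac12\ln(1+S)+\frac{S}{2(1+S)}$ as $n\to\infty$. The first term is the rate of PPR. The second is necessary even without a privacy constraint. This limit also holds for worst-case inputs.

The converse rests on one observation. Given the transcript, the clients' inputs and the server's output are independent, but exactness constrains every coupling of them. A many-marginal Blaschke–Santaló inequality supplies the coupling that gives the sharp bound.

**Notations.** Lengths and entropies are in nats. We write $|\cdot|$ for the Euclidean norm and $\varphi$ for the standard Gaussian density on $\mathbb R^d$. The entropy power of a random vector is $\mathsf N(A)=e^{2h(A)/d}/(2\pi e)$. For any $n$ vectors, $\bar x=n^{-1/2}\sum_i x_i$. Constants in $O(\cdot)$ are absolute unless indicated.

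## 2 Related Work

**Compression of private mechanisms.** Feldman and Talwar [2] compress local randomizers to a short seed under cryptographic assumptions. Shah et al. [3] obtain approximate simulation from shared samples. PPR [1] and the quantized Laplace mechanism [4] are exact and use unlimited shared randomness. Recent scalable schemes [6, 7] also rely on shared samples.

**Distributed mean estimation.** Order-optimal communication under central differential privacy is studied in [8]. Hegazy et al. [5] make the aggregate error exactly Gaussian using shared dithers. We charge for the shared randomness and require privacy against the decoder.

**Channel synthesis.** For one encoder and approximate simulation, the trade-off with shared randomness is due to Cuff [9] and Bennett et al. [10]. Kurri et al. [11] study approximate simulation with several encoders. Exact generation without shared randomness was studied in [12, 13].

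The closest work is that of Yu and Tan [14], on exact synthesis with one encoder and no privacy. They introduced worst-case couplings into the converse and gave a Gaussian inner bound, which corresponds to our case $n=1$, $L=\infty$. To our recollection, a 2026 preprint of Yu [15] proves that bound optimal using Fathi's inequality [16]. We claim no novelty for that case. Our contribution is the region for several clients and under privacy, together with the bounds for worst-case inputs.

**Tools.** Lemma B.1 is a form of the barycenter inequality conjectured by Kolesnikov and Werner [17]. That inequality was proved by Nakamura and Tsuji [18] under symmetry, and by Courtade and Wang [19] in general. The two-marginal case is Fathi's. For completeness we prove the form we need by the known doubling method [19, 20]. Our scheme uses the likelihood encoder [22], Newman's sampling argument [21], and a dyadic refinement in the spirit of [13].

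## 3 Preliminaries

Client $i$ holds $x_i\in\mathcal B=\{y\in\mathbb R^d:|y|^2\le dS\}$, where $S>0$. In the uncompressed mechanism it reports $x_i+\mathcal N(0,\mathbb I_d)$. The normalized sum of the reports has law $\mathcal N(\bar x,\mathbb I_d)$.

**Definition 3.1 (Exact scheme).** The clients and the server know a seed $W$, uniform on a finite set of size $e^k$. Each also has unlimited private randomness. They write bits on a public board. The seed and the board determine who writes next and when the protocol stops, which it does almost surely. The server then outputs $Z$. The scheme is *exact* if $Z\sim\mathcal N(\bar x,\mathbb I_d)$ for every $x\in\mathcal B^n$.

Let $B(x)$ be the expected length of the board in nats, including the server's bits. Let $B=\mathbb E B(X)$, where $X_1,\dots,X_n$ are independent and uniform on $\mathcal B$.

The *view* $V$ consists of the seed and the board. By the rectangle property of protocols, its law factors as

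$$
P_x(v)=f_0(v)\prod_{i=1}^n f_i(v,x_i),\qquad 0\le f_i\le1, \tag{2}
$$

and the law of $Z$ given $V$ does not depend on $x$.

For $\lambda>0$, write $E_\lambda(P\|P')=\sup_A\{P(A)-\lambda P'(A)\}$ and $g_\lambda(\mu)=E_\lambda(\mathcal N(\mu,1)\|\mathcal N(0,1))$.

**Definition 3.2 (Privacy).** A scheme is *$(L,\delta)$-private* if, whenever $x,x'\in\mathcal B^n$ differ only at client $i$,

$$
E_\lambda(P_x\|P_{x'})\le g_\lambda\big(\sqrt L\,|x_i-x_i'|\big)+(1+\lambda)\delta\qquad\text{for all }\lambda>0. \tag{3}
$$

For $\delta=0$ this is the metric form of Gaussian differential privacy [23]. Taking $\lambda=e^\varepsilon$ gives an approximate differential privacy guarantee at every $\varepsilon$. The uncompressed reports satisfy (3) with $L=1$ and $\delta=0$. We use $L=\infty$ to mean that privacy is not required.

## 4 Exact Simulation with a Finite Seed

Fix $s\in(0,1)$, the share of the noise added by the clients, and put $\beta=S/(S+s)$. The scheme is as follows. Its parameters are given in Appendix A.

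1. The seed selects, from a fixed finite collection, one list of vectors for each client.
2. Client $i$ writes the index of a vector $u_i$ in its list, chosen to imitate $x_i+\mathcal N(0,s\mathbb I_d)$.
3. Each client writes one bit confirming that $x_i-\beta u_i$ is short and that $u_i-x_i$ has a small component along $\bar u$.
4. The server draws $w\sim\mathcal N(0,(1-s)\mathbb I_d)$. If its own checks pass, it outputs $\bar u+w$.
5. If any step fails, the clients reveal successive digits of their inputs, and the server samples the missing part of the target law.

Step 3 bounds the ratio between the output density under any one seed and the target density. A finite collection of lists can therefore keep the output density below the target everywhere. Step 5 fills the remaining gap exactly.

**Theorem 4.1 (Achievability).** *Let $s,\delta\in(0,1)$, and put*

$$
\tau=\ln\frac{nd(2+S)}{s(1-s)\delta},\qquad \mathcal E=\sqrt{nd\tau(1+nI_s)}+n\tau .
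$$

*There is an exact, $(1/s,\delta)$-private scheme with*

$$
\sup_xB(x)\le ndI_s+O(\mathcal E),\qquad k\le d\,(J_s+a/2)+O(\mathcal E).
$$

*Any number of seed bits can be replaced by equally many bits of communication.*

The proof is in Appendix A. The next result applies to all schemes, with any amount of interaction.

**Theorem 4.2 (Converse).** *For every exact scheme with $B<\infty$, there is $s\in(0,1)$ such that*

$$
B\ge ndI_s-\tfrac n2\ln(5d),\qquad B+k\ge d\,(nI_s+J_s)-\tfrac n2\ln(5d).
$$

*Moreover, let $L\ge1$ and $\gamma\in(0,1)$. If the scheme is $(L,\delta)$-private with $\delta\le c\gamma^4\min\{S,1\}/(nL)^2$, where $c>0$ is an absolute constant, then this $s$ is at least $(1-\gamma)/L$.*

The proof is in Appendix B. To first order, the two theorems differ only by the term $a/2$. This term comes from inputs that nearly cancel, and it disappears when communication is averaged over the inputs.

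Call a pair of nonnegative rates $(R,R_0)$ *achievable at level $L$* if the following holds. For every $\gamma>0$ and all large $d$, some exact $(L+\gamma,\gamma)$-private scheme has $B\le nd(R+\gamma)$ and $k\le d(R_0+\gamma)$.

**Theorem 4.3 (Rate region).** *Fix $n\ge1$, $S>0$ and $L\in(1,\infty]$. The pair $(R,R_0)$ is achievable at level $L$ if and only if some $s\in(0,1)$ with $s\ge1/L$ satisfies*

$$
R\ge I_s,\qquad nR+R_0\ge nI_s+J_s .
$$

The proof is in Appendix C.

The three terms of $J_s$ have different origins. The first is the information that the clients' noisy vectors carry about $Z$ given the inputs, as in approximate synthesis. The second pays for the possibility that the residuals $x_i-\beta u_i$ of different clients point in the same direction. The third pays for their alignment with the server's noise. Such alignments are very unlikely. But no single party can detect them, and an exact scheme must assign the right density there too.

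## 5 Applications to Distributed Mean Estimation

In [1, Corollary 5.2], the data vectors have norm at most $C$, and the estimate of their mean has error $\mathcal N(0,\sigma^2n^{-2}\mathbb I_d)$. To obtain this from an exact scheme, multiply the data by $\sqrt n/\sigma$ and output $\sigma Z/n$. The estimate is unbiased, has mean squared error $\sigma^2d/n^2$, and has exactly the central privacy of the Gaussian mechanism. Here

$$
S=\frac{nC^2}{d\sigma^2},\qquad \ell:=\frac d2\ln(1+S),
$$

and $\ell$ is the leading term of the per-client cost of PPR. Theorem 4.2 gives $B/n\ge\ell-\frac12\ln(5d)$, so this term has the optimal constant even among interactive schemes.

**Corollary 5.1 (DME without shared randomness).** *Put $\tau_0=\ln(nd(2+S)/\delta)$.*

1. *Fix $L\in(1,\infty)$. There is an exact $(L,\delta)$-private scheme with no seed and*
$$\sup_xB(x)/n=O_L(\ell+d/n+\tau_0).$$
*If $\delta\le c\min\{S,1\}/(4nL)^2$, every exact $(L,\delta)$-private scheme has*
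$$\frac{B+k}n\ge\ell+\frac d{4Ln}-\frac12\ln(5d).$$

2. *Suppose that $n\to\infty$, $n\ell/d\to\infty$ and $\ell/\tau_0\to\infty$. The optimal value of $\sup_xB(x)/n$ over exact schemes with no seed is*
$$(1+o(1))\Big(\ell+\frac{dS}{2(1+S)}\Big).$$
*This value is achieved by $(1+o(1),\delta)$-private schemes.*

The proof is in Appendix D. Since $S/(1+S)\le\ln(1+S)$, the cost in part 2 is at most $(2+o(1))\ell$. The factor tends to two as $S\to0$.

For a numerical example, take $S=1$ and $L=1.25$. Theorem 4.3 gives seedless rates of about $1.51$ for $n=1$, $0.77$ for $n=10$, and $0.60$ as $n\to\infty$. With unlimited shared randomness the rate is about $0.35$.

## 6 Limitations

The scheme needs the public board, because clients check their inputs against the other clients' messages. Its seedless version also writes coin flips there. We do not determine the region for one round of simultaneous messages.

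The collection of lists is chosen by the probabilistic method, and we give no efficient implementation. With probability at most $\delta$, Step 5 reveals the inputs to high precision. We do not treat $\delta=0$.

The privacy part of the converse uses (3) for nearby inputs. The region is exact for average communication. For worst-case communication at fixed $n$, our bounds on $nR+R_0$ differ by $a/2$.

## 7 Conclusion

We determined the asymptotic trade-off between average communication, shared randomness and local privacy for exact simulation of the distributed Gaussian mechanism over a public board. Shared randomness can save a single client a factor of order $d$. With sufficiently many clients it saves at most a factor of two, apart from logarithmic terms. The simultaneous-message region and efficient constructions remain open.

## References

[1] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. NeurIPS, 2024. arXiv:2405.20782.

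[2] V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. ICML, 2021.

[3] A. Shah, W.-N. Chen, J. Ballé, P. Kairouz, L. Theis. Optimal compression of locally differentially private mechanisms. AISTATS, 2022.

[4] A. M. Shahmiri, C. W. Ling, C. T. Li. Communication-efficient Laplace mechanism for differential privacy via random quantization. ICASSP, 2024.

[5] M. Hegazy, R. Leluc, C. T. Li, A. Dieuleveut. Compression with exact error distribution for federated learning. AISTATS, 2024.

[6] G. Flamich, O. S. Güner, Y. Liu, D. Gündüz. Scalable differentially private data compression via diffusion and stochastic codes. arXiv:2607.03392.

[7] J. Rowan, B. Phan, A. J. Khisti. Scalable discrete-to-continuous channel simulation for compression and privacy. arXiv:2609.12067.

[8] W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression. NeurIPS, 2023.

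[9] P. Cuff. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.

[10] C. Bennett, I. Devetak, A. Harrow, P. Shor, A. Winter. The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels. IEEE Trans. Inf. Theory, 2014.

[11] G. Kurri, V. Ramachandran, S. Pillai, V. Prabhakaran. Multiple access channel simulation. IEEE Trans. Inf. Theory, 2022.

[12] G. Kumar, C. T. Li, A. El Gamal. Exact common information. ISIT, 2014.

[13] C. T. Li, A. El Gamal. Distributed simulation of continuous random variables. IEEE Trans. Inf. Theory, 2017.

[14] L. Yu, V. Y. F. Tan. Exact channel synthesis. IEEE Trans. Inf. Theory, 2020.

[15] L. Yu. Preprint on exact common information and exact channel synthesis for Gaussian sources, 2026. Cited from memory; no proof here depends on it.

[16] M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. Electron. Commun. Probab., 2018.

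[17] A. Kolesnikov, E. Werner. Blaschke–Santaló inequality for many functions and geodesic barycenters of measures. Adv. Math., 2022.

[18] S. Nakamura, H. Tsuji. A generalized Legendre duality and Gaussian saturation. Preprint, 2024.

[19] T. Courtade, E. Wang. Generalized Blaschke–Santaló-type inequalities, without symmetry restrictions. Preprint, 2025.

[20] Y. Geng, C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. IEEE Trans. Inf. Theory, 2014.

[21] I. Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett., 1991.

[22] E. Song, P. Cuff, H. V. Poor. The likelihood encoder for lossy compression. IEEE Trans. Inf. Theory, 2016.

[23] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

## Appendix A. Proof of Theorem 4.1

We prove a refinement that is also used in Appendix C. For $\xi\in[0,S]$, call $x$ *admissible* if $|\bar x|^2\ge d\xi$. Put

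$$
D_\xi=\frac12\Big(\frac{s^2}{s+\xi}-\frac{s^2}{s+S}\Big).
$$

Since $s^2/(s+S)=s-a$, we have $D_0=a/2$ and $D_S=0$.

**Proposition A.1.** *There is an exact scheme whose seed is a string of fair bits, with $k\le d(J_s+D_\xi)+O(\mathcal E)$, such that:*

- *$B(x)\le ndI_s+O(\mathcal E)$ for admissible $x$, and $B(x)=O(nd\tau)$ for all $x$;*
- *(3) holds with $L=1/s$ whenever both inputs are admissible.*

Theorem 4.1 is the case $\xi=0$. Seed bits can be replaced by fair coins written on the board at the start, which leaves the view unchanged.

### A.1 Parameters

Put $b=1-s$, $\eta=\delta/(C_0nd)$ and $t=\sqrt{2\ln(20/\eta)}$, where $C_0$ is a large constant. Then $1\le t=O(\sqrt\tau)$. Note that $a\le\beta\le2I_s$. Define

$$
\chi=s\sqrt{\frac d{s+\xi}},\qquad r_0^2=\chi^2+d\big(\sqrt{na}+\sqrt b\big)^2,\qquad r_1=r_0+10t\sqrt n,
$$

$$
G=\frac d2\ln\frac1b-\frac d2+2t\sqrt d+\frac{r_1^2}2 .
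$$

We have $r_0^2/d-1=2D_\xi+(n-1)a+2\sqrt{nab}$. Hence $0\le G\le d(J_s+D_\xi)+O(\mathcal E)$.

Let $\theta$ be the largest number with

$$
\theta\sqrt{nd}\,(r_1+\sqrt d+1)\le\eta/2,\qquad \theta\sqrt{d/s}\le\eta. \tag{4}
$$

Each client rounds its coordinates toward zero to multiples of $\theta$, obtaining $y_i\in\mathcal B$. Steps 2 and 3 use only $y_i$. The set $\mathcal Y$ of rounded tuples satisfies $\ln|\mathcal Y|=O(nd\tau)$.

### A.2 Selecting the indices

For now, let the shared randomness $\omega$ consist of $n$ independent lists. Each has $M$ independent samples from $Q=\mathcal N(0,(S+s)\mathbb I_d)$, where

$$
\ln K=dI_s+2t\sqrt{\beta d},\qquad M=\lceil K/\eta^3\rceil .
$$

Let $\rho$ be the density of $\mathcal N(y_i,s\mathbb I_d)$ relative to $Q$. For a standard Gaussian vector $\Gamma$,

$$
\ln\rho(y_i+\sqrt s\,\Gamma)\le dI_s+\frac\beta2(d-|\Gamma|^2)+\frac{\sqrt s\,\langle y_i,\Gamma\rangle}{S+s}.
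$$

The last term is Gaussian with variance at most $\beta d$. Also, $\Pr(d-|\Gamma|^2>2t\sqrt d)\le e^{-t^2}$. Thus $\tilde\rho=\rho\mathbf 1\{\rho\le K\}$ has $Q$-mean in $[1-\eta,1]$.

Give entry $U_j$ of the list the weight $\tilde\rho(U_j)/((1+\eta)M)$. If the weights sum to more than one, the client declares failure. Otherwise it selects each index with its weight and declares failure with the remaining probability.

The list average of $\tilde\rho$ has variance at most $K/M\le\eta^3$. By Chebyshev's inequality it lies in $[1-2\eta,1+\eta]$ with probability at least $1-\eta$. So selection fails with probability at most $4\eta$.

Consider the *planted law*: choose a uniform index, put a sample of $\mathcal N(y_i,s\mathbb I_d)$ there, and fill the other entries from $Q$. Its density relative to $Q^M$ times counting measure is $\rho(U_j)/M$. It therefore dominates the law of the list and index restricted to success. This has two consequences.

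- **(P1)** Restricted to success, the law of the selected vectors $(u_i)$ is dominated by $\bigotimes_i\mathcal N(y_i,s\mathbb I_d)$.
- **(P2)** Client $i$'s list and message are within total variation $5\eta$ of an input-independent post-processing of $\mathcal N(x_i,s\mathbb I_d)$. The additional $\eta$ accounts for rounding, by (4).

### A.3 The checks

Let $\nu=\bar u/|\bar u|$ and $N_i=u_i-y_i$. Client $i$ declares failure unless

$$
|y_i-\beta u_i|\le\sqrt{ad}+t,\qquad |\langle N_i,\nu\rangle|\le\chi/\sqrt n+6t. \tag{5}
$$

The server draws $w\sim\mathcal N(0,b\mathbb I_d)$ and declares failure unless

$$
|\langle w,\nu\rangle|\le t,\qquad \big||w|/\sqrt b-\sqrt d\big|\le2t. \tag{6}
$$

Let $p_\omega(z|y)$ be the density of $\bar u+w$ restricted to the event that nothing fails. By (P1),

$$
\mathbb E_\omega\, p_\omega(z|y)\le\varphi(z-\bar y). \tag{7}
$$

**Failure is rare for admissible inputs.** By (P1), it suffices to bound the probability of violating (5) or (6) when the $N_i$ are independent $\mathcal N(0,s\mathbb I_d)$ vectors.

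We have $\mathbb E|y_i-\beta u_i|^2\le d((1-\beta)^2S+\beta^2s)=ad$. Gaussian concentration therefore handles the first condition in (5). It also handles (6).

For the second condition in (5), write $\bar N$ as a scalar component $g$ along $\bar y$ and an orthogonal component of length $q$. If $\bar y=0$, use any direction. Except with probability $3e^{-t^2/2}$, we have $|g|\le t$ and $q\le\sqrt{sd}+t$. Since $\bar u=\bar y+\bar N$,

$$
|\langle\bar N,\nu\rangle|\le|g|+\psi(|\bar y|+g,\,q),\qquad \psi(p,q)=\frac{q^2}{\sqrt{p^2+q^2}} .
$$

The function $\psi$ is decreasing and 1-Lipschitz in $|p|$, and increasing and 2-Lipschitz in $q\ge0$. Admissibility and (4) give $|\bar y|\ge\sqrt{d\xi}-t$. Since $\psi(\sqrt{d\xi},\sqrt{sd})=\chi$, we obtain $|\langle\bar N,\nu\rangle|\le\chi+5t$.

The vector $N_i-\bar N/\sqrt n$ is independent of $\bar N$, and hence of $\nu$. Its component along $\nu$ exceeds $t$ in absolute value with probability at most $2e^{-t^2/2}$. Outside these events, the second condition in (5) holds.

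The checks thus fail with probability at most $(3n+7)e^{-t^2/2}\le n\eta$. Including index selection, the failure probability is at most $5n\eta$.

**Success bounds the density ratio, for every input.** Suppose (5) and (6) hold, and let $z=\bar u+w$. The component of $z-\bar y$ along $\nu$ has length at most $\chi+7t\sqrt n$.

Its component orthogonal to $\nu$ equals that of $w-(\bar y-\beta\bar u)$. This has length at most $\sqrt{bd}+\sqrt{nad}+3t\sqrt n$. Hence $|z-\bar y|\le r_1$.

On the set (6), the density of $w$ is at most $(2\pi b)^{-d/2}e^{-d/2+2t\sqrt d}$. Averaging over the selected indices gives, for almost every $\omega$ and all $y,z$,

$$
p_\omega(z|y)\le e^G\varphi(z-\bar y)\,\mathbf 1\{|z-\bar y|\le r_1\}. \tag{8}
$$

### A.4 Reducing the seed

Draw independent copies $\omega_1,\dots,\omega_T$. Here $T$ is the least power of two exceeding $C_1e^G\eta^{-2}(G+nd\tau)$, for a large constant $C_1$. Then $\ln T=G+O(\tau)$. Put $p^*=T^{-1}\sum_lp_{\omega_l}$.

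Call $z$ *bad* if $p^*(z|y)>(1+\eta)\varphi(z-\bar y)$ for some $y\in\mathcal Y$. By (7), (8) and Chernoff's bound, a fixed $z$ is bad with probability at most $|\mathcal Y|\exp(-\eta^2Te^{-G}/3)$. Using (8) again,

$$
\mathbb E\sum_{y\in\mathcal Y}\int_{\rm bad}p^*(z|y)\,dz\le|\mathcal Y|^2e^G\exp(-\eta^2Te^{-G}/3)\le\eta/4 .
$$

So with probability at least $3/4$, the bad set has mass at most $\eta$ under every $p^*(\cdot|y)$.

Let $\Pi_{y,\omega}$ be the law of the index messages. Apply Hoeffding's inequality to the following $[0,1]$-valued functions of $\omega$:

$$
\int p_\omega(z|y)\,dz,\qquad \frac{E_\lambda(\Pi_{y,\omega}\|\Pi_{y',\omega})}{1+\lambda}.
$$

Here $y,y'\in\mathcal Y$, and $\lambda/(1+\lambda)$ ranges over an $\eta$-net of $(0,1)$. With probability at least $3/4$, all their sample averages are within $\eta$ of their means. The second function is 2-Lipschitz in $\lambda/(1+\lambda)$, so its error is at most $5\eta$ for every $\lambda$.

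Fix a sample with both properties, and let the seed select one $\omega_l$. The server additionally declares failure if its candidate output is bad, and independently with probability $2\eta$. The output density restricted to success is now

$$
p(z|y)=(1-2\eta)\,p^*(z|y)\,\mathbf 1\{z\text{ is not bad}\}\le(1-\eta)\varphi(z-\bar y)\,\mathbf 1\{|z-\bar y|\le r_1\}. \tag{9}
$$

For admissible inputs, the total failure probability is at most $9n\eta$.

### A.5 Restoring exactness

After a failure, the clients write $y$ and the signs of their coordinates. This identifies a cube $\mathcal C_0$ of side $\theta$ containing $x$ and $y$. Each further binary digit of all coordinates identifies a smaller cube $\mathcal C_j\ni x$, of side $2^{-j}\theta$. Define

$$
\varphi_{-1}=p(\cdot|y),\qquad \varphi_j(z)=\inf_{x'\in\mathcal C_j}\varphi(z-\bar x')\quad(j\ge0),\qquad m_j=\int\varphi_j .
$$

Within $\mathcal C_j$, the normalized sum moves by at most $\epsilon_j=2^{-j}\theta\sqrt{nd}$. For $|z-\bar y|\le r_1$, (4) gives $\varphi_0(z)\ge e^{-\eta/2}\varphi(z-\bar y)$. By (9), it follows that

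$$
\varphi_{-1}\le\varphi_0\le\varphi_1\le\cdots\uparrow\varphi(\cdot-\bar x).
$$

At level $j\ge0$, the server stops with probability $(m_j-m_{j-1})/(1-m_{j-1})$ and samples from the density proportional to $\varphi_j-\varphi_{j-1}$. Otherwise it requests the next digits.

By induction, level $j$ is reached with probability $1-m_{j-1}$. The output density is therefore

$$
\varphi_{-1}+\sum_{j\ge0}(\varphi_j-\varphi_{j-1})=\varphi(\cdot-\bar x),
$$

so the scheme is exact for every input.

### A.6 Communication and privacy

The indices and check bits cost $n(dI_s+2t\sqrt{\beta d}+O(\tau))=ndI_s+O(\mathcal E)$.

Writing $\mathcal C_0$ costs $O(nd\tau)$. For admissible inputs this happens with probability at most $9n\eta=O(1/d)$.

Finally, $\varphi_j(z)\ge\varphi(z-\bar x)(1-\epsilon_j|z-\bar x|-\epsilon_j^2/2)$. Thus $1-m_j\le\epsilon_j(\sqrt d+1)\le2^{-j}\eta$, and all later levels cost $O(nd\eta)$ in expectation. This proves both communication bounds.

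Now take admissible inputs differing at one client. With unlimited shared randomness, (P2) gives

$$
\mathbb E_\omega E_\lambda(\Pi_{y,\omega}\|\Pi_{y',\omega})\le g_\lambda(|x_i-x_i'|/\sqrt s)+5(1+\lambda)\eta .
$$

Passing to the finite seed adds at most $5(1+\lambda)\eta$. Unless a failure occurs, the rest of the board is a fixed string, so it adds at most $9(1+\lambda)n\eta$. For large $C_0$, this proves (3). ∎

## Appendix B. Proof of Theorem 4.2

### B.1 A coupling inequality

**Lemma B.1.** *Let $A_0,\dots,A_n$ be centered random vectors in $\mathbb R^d$ with finite second moments and finite entropies. They have a coupling with*

$$
\sum_{i<j}\mathbb E\langle A_i,A_j\rangle\ge d\sum_{i<j}\sqrt{\mathsf N(A_i)\mathsf N(A_j)} .
$$

*Proof.* Put $r_i=\sqrt{\mathsf N(A_i)}$ and $c_i=r_i\sum_{j\ne i}r_j$. For a tuple $\mu$ of centered laws with finite second moments, let $\Psi(\mu)$ be the maximum of the left side over couplings. The independent coupling shows that $\Psi\ge0$. For $\theta>0$, define

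$$
F(\mu)=\Psi(\mu)+\theta\sum_i\int|y|^2\,d\mu_i-\sum_ic_ih(\mu_i).
$$

*A minimizer exists.* By the maximum-entropy bound, $F$ is bounded below and its sublevel sets have bounded second moments. It suffices to prove lower semicontinuity along weakly convergent sequences with bounded second moments.

Along such a sequence, first moments converge and second moments are lower semicontinuous. So is $-h$, since it equals relative entropy with respect to a density proportional to $e^{-|y|}$, minus $\int|y|\,d\mu_i$, plus a constant.

For $\Psi$, take an optimal coupling of the limit. For each marginal, partition $\mathbb R^d$ into finitely many continuity sets of positive mass, so that replacing points by cell barycenters causes arbitrarily small $L^2$ error. Along the sequence, cell masses and barycenters converge. Couple the cell indices by laws converging to their joint law under the optimal coupling. Given the indices, sample independently within the cells. The resulting objective converges to that of the barycenters. This proves lower semicontinuity.

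*A Gaussian minimizer exists.* Let $\mu$ be a minimizer. Take independent $Y_i,Y_i'\sim\mu_i$ and put $Y_i^\pm=(Y_i\pm Y_i')/\sqrt2$. Let $\mu_i^+$ be the law of $Y_i^+$, and let $\mu_i^-$ be the conditional law of $Y_i^-$ given $Y_i^+$. The latter is symmetric, hence centered.

Couple the $Y_i^+$ optimally. Given their values, couple the laws $\mu_i^-$ optimally, using a measurable selection. Rotating back yields two couplings of $\mu$ with the same total objective. Hence

$$
2\Psi(\mu)\ge\Psi(\mu^+)+\mathbb E\Psi(\mu^-).
$$

Second moments and entropies satisfy the corresponding equality. Thus $2\min F\ge F(\mu^+)+\min F$, and $\mu^+$ is also a minimizer. Iteration, the central limit theorem and lower semicontinuity give a Gaussian minimizer $\mu^*$.

*The Gaussian case.* Let $\mu_i^*$ have covariance $\Sigma_i$ and entropy $h(A_i)+d\lambda_i$. Couple these laws as $\Sigma_i^{1/2}\Gamma$, with one standard Gaussian $\Gamma$. The arithmetic–geometric mean inequality gives

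$$
\operatorname{tr}(\Sigma_i^{1/2}\Sigma_j^{1/2})\ge d\,r_ir_je^{\lambda_i+\lambda_j}\ge d\,r_ir_j(1+\lambda_i+\lambda_j).
$$

Therefore $\min F\ge d\sum_{i<j}r_ir_j-\sum_ic_ih(A_i)$. Evaluate $F$ at the laws of the $A_i$ and let $\theta\to0$. ∎

### B.2 The two rate bounds

Let the $X_i$ be independent and uniform on $\mathcal B$. Given the seed, the possible boards form a prefix-free set. Hence

$$
I(X;V)\le B,\qquad H(V)\le B+k .
$$

In particular, all entropies below are finite. By (2), the vectors $X_1,\dots,X_n,Z$ are independent given $V$. Define

$$
\alpha=\frac1{2\pi e}\exp\Big(\frac2{nd}\sum_ih(X_i|V)\Big),\qquad b=\frac1{2\pi e}\exp\Big(\frac2dh(Z|V)\Big),\qquad s=1-b .
$$

Stirling's formula gives $h(X_i)\ge\frac d2\ln(2\pi eS)-\frac12\ln(5d)$. Therefore

$$
I(X;V)\ge\frac{nd}2\ln\frac S\alpha-\frac n2\ln(5d). \tag{10}
$$

Fix a view $v$ of positive probability. Exactness implies that $Z$ has a conditional density $p_v$, and that

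$$
f_0(v)\prod_if_i(v,x_i)\,p_v(z)\le\varphi(z-\bar x).
$$

This holds for all $x\in\mathcal B^n$ at every Lebesgue point $z$ of $p_v$. We may therefore take logarithms and integrate against *any* coupling $(X^*,Z^*)$ of the $n+1$ conditional marginals. The integral on the left does not depend on the coupling. Averaging over $v$ gives

$$
H(V|X)+h(Z|V)\ge\frac d2\ln(2\pi)+\frac12\mathbb E|Z^*-\bar X^*|^2 .
$$

For each $v$, choose the coupling of Lemma B.1 for

$$
A_0=Z-\mathbb E[Z|v],\qquad A_i=-\frac{X_i-\mathbb E[X_i|v]}{\sqrt n}.
$$

Under the true, conditionally independent coupling, $\mathbb E|Z-\bar X|^2=d$. The new coupling adds twice the sum of the cross terms. Jensen's inequality, applied over $v$ and over the clients, now gives

$$
\frac12\mathbb E|Z^*-\bar X^*|^2\ge\frac d2+d\Big(\frac{(n-1)\alpha}2+\sqrt{n\alpha b}\Big).
$$

Consequently,

$$
H(V|X)\ge d\Big(\frac12\ln\frac1b+\frac{(n-1)\alpha}2+\sqrt{n\alpha b}\Big). \tag{11}
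$$

It remains to replace $\alpha$ by $a$. Let $m=\mathbb E[Z|V]$ and $s_0=\mathbb E|m-\bar X|^2/d$. Then $s_0>0$, because $m$ is countably valued. Orthogonality gives $\mathbb E|Z-m|^2=d(1-s_0)$. The maximum-entropy bound yields $b\le1-s_0$, so

$$
0<s_0\le s<1 .
$$

Exactness gives $\mathbb E[m|X]=\bar X$. With $\beta=S/(S+s)$,

$$
d\alpha\le\frac1n\sum_i\mathbb E\big|X_i-\mathbb E[X_i|V]\big|^2=\mathbb E\big|\bar X-\mathbb E[\bar X|V]\big|^2\le\mathbb E|\bar X-\beta m|^2\le d\big((1-\beta)^2S+\beta^2s\big)=da .
$$

The first step uses maximum entropy and the arithmetic–geometric mean inequality. The second uses conditional independence.

Finally, let $\Phi(u)=\frac n2\ln(S/u)+\frac{(n-1)u}2+\sqrt{nub}$. For $u\le a\le1-b$,

$$
2u\Phi'(u)=-n+(n-1)u+\sqrt{nub}\le n(u+b-1)\le0 .
$$

Thus $\Phi(\alpha)\ge\Phi(a)$. Since $\frac12\ln(S/a)=I_s$, the first bound of the theorem follows from (10). The second follows by adding (10) and (11).

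### B.3 The privacy bound

We show that $s_0\ge(1-\gamma)/L$ by a Cramér–Rao argument that tolerates the error $\delta$. For a small absolute constant $c_1$, put

$$
\Delta^2=\frac{c_1\gamma^2\min\{S,1\}}{nL^2},\qquad \mu=\sqrt L\,\Delta,\qquad \kappa=g_2(\mu)+3\delta,\qquad c=c_1^2 .
$$

A Gaussian tail bound gives $g_2(\mu)\le e^{-1/(8\mu^2)}\le128\mu^4$. The hypothesis on $\delta$ therefore gives $n\kappa\le131c_1\gamma^2\Delta^2$.

Fix $x$ with $|x_i|^2\le dS-\Delta^2$ for all $i$. The random input satisfies this with probability at least $1-n\Delta^2/S\ge1-\gamma/2$. Fix a unit vector $e$, and choose signs $\epsilon_i$ so that $x_i'=x_i+\epsilon_i\Delta e\in\mathcal B$.

Write $P=P_x$. Let $P_i$ and $P_{ij}$ be the laws of the view after changing the indicated clients' inputs. On the support of $P$, define

$$
1+\zeta_i=\min\Big\{\frac{f_i(v,x_i')}{f_i(v,x_i)},\,2\Big\}.
$$

The measure $(1+\zeta_i)P$ equals $\min\{P_i,2P\}$. By (3), its mass lies in $[1-\kappa,1]$.

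Similarly, $(1+\zeta_i)(1+\zeta_j)P$ is obtained from $P_{ij}$ by truncating two factors in (2). The lost mass is at most $E_2(P_{ij}\|P_j)+E_2(P_{ij}\|P_i)\le2\kappa$. Hence

$$
|\mathbb E_P\zeta_i\zeta_j|\le2\kappa\qquad(i\ne j).
$$

For the diagonal terms, use $y^2=2\int_0^\infty(y-\lambda)_+\,d\lambda$. Then (3) gives

$$
\mathbb E_P(1+\zeta_i)^2\le2\int_0^2E_\lambda(P_i\|P)\,d\lambda\le e^{\mu^2}+8\delta .
$$

Combining these estimates,

$$
\mathbb E_P\Big(\sum_i\epsilon_i\zeta_i\Big)^2\le n\big(e^{\mu^2}-1+8\delta+2n\kappa\big). \tag{12}
$$

Let $f=\langle m-\bar x,e\rangle$. Exactness gives $\mathbb E_Pf=0$ and $\mathbb E_{P_i}f=\epsilon_i\Delta/\sqrt n$. Jensen's inequality gives $\mathbb E_{P_i}f^2\le2$. Apply Cauchy–Schwarz to the part of $P_i$ removed by truncation:

$$
\Delta/\sqrt n\le\mathbb E_P[\epsilon_i\zeta_if]+\sqrt{2\kappa}.
$$

Sum over $i$ and use (12). For sufficiently small $c_1$,

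$$
\mathbb E_Pf^2\ge\frac{(\Delta-\sqrt{2n\kappa})^2}{e^{L\Delta^2}-1+8\delta+2n\kappa}\ge\frac{1-\gamma/2}L .
$$

Summing over an orthonormal basis and averaging over $x$ gives $s_0\ge(1-\gamma)/L$. ∎

## Appendix C. Proof of Theorem 4.3

**Necessity.** Apply Theorem 4.2 to a sequence of schemes with $\gamma\to0$ and $d\to\infty$. We have $I_s\to\infty$ as $s\to0$, and $J_s\to\infty$ as $s\to1$. The resulting values of $s$ therefore stay in a compact subset of $(0,1)$. Any limit point satisfies both rate inequalities. By the last part of Theorem 4.2, it is at least $1/L$.

**Sufficiency.** Fix $s$ as in the theorem and $\gamma\in(0,S/2)$. Put $\xi=S-2\gamma$ and $\delta=1/d$. We first run a short private test for admissibility.

The server writes $\lceil\sqrt d\rceil$ distinct random coordinates. Each client adds independent $\mathcal N(0,1/\gamma)$ noise to those coordinates and writes the results rounded to multiples of $1/d$. This costs $o(d)$ in expectation.

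Let $Y_j$ be the normalized sum of the reports for coordinate $j$. Choose a constant $A$ such that $Y\sim\mathcal N(0,S+1/\gamma)$ satisfies

$$
\mathbb E\min\{Y^2,A\}>S+1/\gamma-\gamma .
$$

The test *passes* if the average of $\min\{Y_j^2,A\}$ exceeds $S+1/\gamma-\gamma$.

A uniform vector in $\mathcal B$ is a $\mathcal N(0,S\mathbb I_d)$ vector multiplied by a factor tending to one in probability. Under uniform inputs, the test therefore passes with probability $1-o(1)$. For any inadmissible input, the mean of the test statistic is at most $\xi+1/\gamma+o(1)$. Hoeffding's inequality, applied to the coordinates and then to the noise, bounds its passing probability by $e^{-\Omega(\sqrt d)}$.

If the test passes, run Proposition A.1 with parameter $\xi$. Otherwise run it with parameter $0$. Use up to $dR_0$ nats of seed, and write any missing seed bits on the board. Both branches are exact, so the whole scheme is exact.

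The second branch costs $O(d)$ and has probability $o(1)$. Passing on an inadmissible input contributes $O(d\ln d)e^{-\Omega(\sqrt d)}$. Here the constants may depend on the fixed parameters. Hence

$$
B\le d\max\{nI_s,\ nI_s+J_s+D_\xi-R_0\}+o(d)\le d(nR+D_\xi)+o(d).
$$

For privacy, let $\pi,\pi'$ be the laws of the test transcript $o$ under neighboring inputs $x,x'$. The test is a post-processing of a Gaussian mechanism with variance $1/\gamma$. Moreover,

$$
E_\lambda(P_x\|P_{x'})=\sum_o\pi(o)\,E_{\lambda\pi'(o)/\pi(o)}\big(P_x(\cdot|o)\,\|\,P_{x'}(\cdot|o)\big).
$$

Compare each term with the term obtained when the second stage is a Gaussian mechanism of variance $s$. These ideal terms sum to at most $g_\lambda(\sqrt{1/s+\gamma}\,|x_i-x_i'|)$. Where Proposition A.1 applies, the total excess is at most $(1+\lambda)\delta$.

In the remaining terms, the test passes and one of the inputs is inadmissible. Each such term is at most

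$$
\pi(o)=(\pi(o)-\lambda\pi'(o))_++\min\{\pi(o),\lambda\pi'(o)\}.
$$

The first summand is at most the ideal term. The second sums to at most $(1+\lambda)\delta$ for large $d$, because passing is unlikely under the inadmissible input.

The scheme is therefore $(1/s+\gamma,2/d)$-private. Since $D_\xi\to0$ as $\gamma\to0$, the pair $(R,R_0)$ is achievable. ∎

## Appendix D. Proof of Corollary 5.1

We use $\ell\le dI_s\le\ell/s$ and $da\le dS/(1+S)\le2\ell$.

**Part 1.** Apply Theorem 4.1 with $s=\max\{1/L,1/2\}$, and write the entire seed on the board. Then $d(J_s+a/2)=O_L(d+n\ell)$ and $\mathcal E=O_L(d+n\ell+n\tau_0)$. For the lower bound, apply Theorem 4.2 with $\gamma=1/2$ and use $J_s\ge s/2\ge1/(4L)$.

**Part 2.** Apply Theorem 4.1 with $1-s=\max\{d/(n\ell),1/(nd)\}\to0$, again writing the seed on the board. Then $\tau=O(\tau_0)$, and each of

$$
\frac dn\ln\frac1{1-s},\qquad d\sqrt{\frac{a(1-s)}n},\qquad \frac{\mathcal E}n
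$$

is $o(\ell)$. The cost per client is therefore at most $\ell+\frac{dS}{2(1+S)}+o(\ell)$.

Conversely, Theorem 4.2 with $k=0$ gives

$$
\frac Bn\ge\frac d2\Big(\ln\frac Sa+\frac{n-1}n\,a\Big)-\frac12\ln(5d).
$$

The expression in parentheses decreases in $a$ on $(0,1)$, and $a\le S/(1+S)$. Hence

$$
\frac Bn\ge\ell+\frac{n-1}n\cdot\frac{dS}{2(1+S)}-\frac12\ln(5d),
$$

which matches the upper bound to first order. ∎
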